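# Beyond Torso-Width: A Feasibility Dichotomy for MILP on Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Torso-width, introduced by Ganian, Ordyniak and Ramanujan, makes Mixed Integer Linear Programming (MILP) tractable using only the primal graph and the types of the variables (bounded, general integer or real). The coefficients may be arbitrary. We ask which other restrictions of this kind give tractability, among those closed under taking minors.

For feasibility we obtain a complete answer. The problem is NP-hard on a minor-closed class that contains one of four explicit families of graphs, and solvable in polynomial time on every other minor-closed class. The tractable classes include some of unbounded torso-width and unbounded treewidth. Optimization behaves differently. If the class is also closed under subdividing edges by real variables, then optimization is polynomial when torso-width is bounded and NP-hard otherwise. Without this second closure property there is no such dichotomy, assuming the Exponential Time Hypothesis.

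## Introduction

Mixed Integer Linear Programming (MILP) is the standard language for problems that combine discrete decisions with continuous quantities. We consider it in the following form.

| MIXED INTEGER LINEAR PROGRAMMING | |
|---|---|
| Input: | Linear inequalities over bounded, general integer and real variables, a linear objective $\eta$, and a number $\theta$. |
| Question: | Is there a feasible assignment with $\eta\le\theta$? |

The variant without an objective is MILP-FEASIBILITY. Both problems are NP-hard, and much work has gone into exploiting the structure of the *primal graph*, which joins two variables when they share a constraint.

Ganian, Ordyniak, and Ramanujan (2017) introduced *torso-width* for this purpose. Their algorithm combines that of Lenstra (1983) with dynamic programming over the bounded variables, and it does not restrict the coefficients. Later work has mostly concerned treedepth and block structure, with bounds on all coefficients (Brand, Koutecký, and Ordyniak 2021; Brand et al. 2021) or on some of them (Cslovjecsek et al. 2024). Del Pia (2026) allows arbitrary coefficients, and even quadratic objectives, for bounded vertex integrity and a fixed number of integer variables. On the negative side, treewidth is known to be essentially necessary for broad classes of optimization problems when only the graph is restricted (Faenza, Muñoz, and Pokutta 2022). Such lower bounds do not apply once variable types are taken into account, since a linear program is easy on every graph.

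This leaves a basic question: *is torso-width all that can be extracted from the primal graph and the variable types?* We study it for minor-closed classes, where contracting an edge means identifying two variables. These include the classes of bounded treewidth, bounded treedepth and bounded torso-width.

Our first and main contribution is a dichotomy for MILP-FEASIBILITY on all minor-closed classes (Theorem 4). There are exactly four sources of hardness: grids of bounded variables, stars and paths of general integer variables, and the chains of triangles that express SUBSET SUM. Excluding one graph of each kind gives a polynomial-time algorithm, whose exponent depends on the excluded graphs.

For feasibility, this goes well past torso-width. It covers all programs of bounded primal treedepth over bounded and real variables, with arbitrary coefficients, and also classes in which torso-width and treewidth are both unbounded. The key step turns an excluded minor into linear algebra: every minimal dependency among the real parts of the constraints involves only a bounded number of bounded variables.

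Our second contribution concerns optimization. On minor-closed classes that are also closed under subdividing edges by real variables, bounded torso-width is exactly the tractable case, unless P = NP (Theorem 12). The reason is that MILP is NP-hard already on subdivided stars whose only non-real variables are binary leaves. Some extra hypothesis is needed here: under the Exponential Time Hypothesis (ETH), there is a minor-closed class on which MILP is neither polynomial nor NP-hard (Theorem 14).

After the preliminaries, one section treats feasibility and one treats optimization. We close with open questions.

## Preliminaries

We use standard notions of graph theory, including treewidth and pathwidth. A tree decomposition is written $(T,\chi)$, where $\chi(t)$ is the bag of node $t$. Tree and path decompositions of constant width can be computed in polynomial time (Bodlaender 1996).

### Mixed Integer Linear Programming

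Fix an integer $q\ge1$. Each variable of an instance $I$ has a declared *type*. It is *bounded*, with domain $\{0,\dots,q\}$, or *general integer*, with domain $\mathbb Z$, or *real*. We denote the three sets of variables by $B$, $Z$ and $R$. A binary variable is a bounded variable $x$ with the constraint $x\le1$. All numbers are rational and encoded in binary, and $|I|$ is the encoding length. Every constraint contains at least one variable.

A yes-instance has a witness of polynomial encoding length. Our algorithms therefore first add lower and upper bounds of polynomial length to all variables, which changes neither the answer nor the primal graph.

**Proposition 1** (Lenstra 1983). *For every fixed $p$, a program with at most $p$ non-real variables can be tested for feasibility and solved to optimality in polynomial time.*

**Proposition 2** (Hoffman 1979; Averkov and Weismantel 2012). *If finitely many convex subsets of $\mathbb R^{a+b}$ have no common point in $\mathbb Z^a\times\mathbb R^b$, then the same holds for a subfamily of at most $(b+1)2^a\le 2^{a+b}$ of them.*

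### Typed Graphs and Minors

The *primal graph* $G_I$ has the variables as vertices, each carrying its type. Two variables are adjacent if they occur in a common constraint. The objective contributes no edges.

A *minor* of a typed graph is obtained by deleting vertices and edges and by contracting edges. A contraction gives the new vertex the type with the smaller domain, as happens when two variables are identified. Thus a connected set contracts to a bounded vertex if it meets $B$, and to a real vertex only if it lies within $R$. This is a variant of the colorful minors of Protopapas, Thilikos, and Wiederrecht (2025).

For a class $\mathcal C$ of typed graphs, MILP($\mathcal C$) and MILP-FEASIBILITY($\mathcal C$) are the restrictions to instances with $G_I\in\mathcal C$.

### Torsos

For $S\subseteq V(G)$, the graph $\mathrm{torso}(G,S)$ arises from $G[S]$ by turning the neighborhood of each component of $G-S$ into a clique. A *region* is a component of $G-B$.

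The *torso-width* of $G$ is the larger of two numbers: the treewidth of $\mathrm{torso}(G,B)$, and the maximum number of general integer vertices in a region. Here each region is collapsed separately, as in the algorithm of Ganian, Ordyniak, and Ramanujan (2017). They also allow bounded variables to be collapsed, which changes the value by a factor of at most two (their Lemma 4).

The following is an algorithmic form of a theorem of Marx, Seymour, and Wollan (2017).

**Proposition 3** (Protopapas, Thilikos, and Wiederrecht 2025, Theorem 1.3 with one color). *For every $\ell$ there are a constant $f(\ell)$ and a polynomial-time algorithm which, given a graph $G$ and $B\subseteq V(G)$, finds one of the following:*

1. *an $\ell\times\ell$ grid minor in which every branch set of the first row meets $B$;*
2. *a set $S\supseteq B$ such that $\mathrm{torso}(G,S)$ has treewidth at most $f(\ell)$.*

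## Feasibility

For $k\ge2$, the four *obstructions of order $k$* are:

- the *bounded grid*, a $k\times k$ grid of bounded vertices;
- the *integer star*, a $K_{1,k}$ of general integer vertices;
- the *integer path*, a path on $k$ general integer vertices;
- the *chain*, a path $y_0,\dots,y_k$ of real vertices together with bounded vertices $b_1,\dots,b_k$, where $b_i$ is adjacent to $y_{i-1}$ and $y_i$.

**Theorem 4.** *Let $\mathcal C$ be a minor-closed class of typed graphs. If $\mathcal C$ contains all bounded grids, all integer stars, all integer paths or all chains, then* MILP-FEASIBILITY($\mathcal C$) *is NP-hard. Otherwise it is solvable in polynomial time.*

Call a graph *$k$-free* if no obstruction of order $k$ is a minor of it. In each family, every member is a subgraph of the next. So in the second case of the theorem there is a single $k$ such that all graphs in $\mathcal C$ are $k$-free.

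### The Algorithm

Throughout this subsection $k$ is fixed, $G=G_I$ is $k$-free, and $p=k^k$. We begin with the graph structure.

**Lemma 5.** *Every region contains at most $p$ general integer vertices. Moreover, one can compute in polynomial time a set $S\supseteq B$ such that the treewidth of $\mathrm{torso}(G,S)$ is bounded by a function of $k$.*

*Proof.* In a region that meets $Z$, contract edges between real and general integer vertices for as long as possible. The result is connected, has no real vertices, and has as many general integer vertices as before. It has maximum degree below $k$ and no path on $k$ vertices. Hence it has at most $k^k$ vertices.

Now let $m=2k(p+1)$ and apply Proposition 3 with $\ell=km$. We show that the first outcome is impossible. Suppose it occurs, and draw the first row at the top.

Assume that some row contains $2k$ consecutive branch sets lying within $R$. This is not the first row. Split the corresponding columns into $k$ adjacent pairs, and in each pair contract everything strictly above this row. This yields $k$ bounded vertices, each adjacent to both ends of its own edge of a real path. Contracting the other edges of that path gives a chain of order $k$, a contradiction.

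It follows that among any $m$ consecutive branch sets of a row, one meets $B$. Otherwise they would all lie in one region, at most $p$ of them would meet $Z$, and $2k$ consecutive ones would lie within $R$. Cut each of the first $k$ rows into $k$ segments of $m$ branch sets and contract the segments. This gives a bounded grid of order $k$, again a contradiction. □

The set $S$ may contain real and general integer variables, so we cannot enumerate the assignments of a bag. The next three lemmas overcome this.

Let $Y\subseteq R$. A nonempty set of constraints is a *$Y$-circuit* if their coefficient vectors, restricted to $Y$, form a minimal linearly dependent family. The following lemma is a linear-algebraic instance of trimming a hypergraph to a spanning tree (compare Frank, Király, and Kriesell 2003).

**Lemma 6.** *For every $Y$-circuit $C$ there is a tree with node set $C$ whose edges are labeled by distinct variables of $Y$, such that each label occurs in both ends of its edge.*

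*Proof.* The $C\times Y$ coefficient matrix has rank $|C|-1$, and its rows satisfy a dependency with no zero coefficient. Scale the rows by these coefficients. Every column now sums to zero. It is therefore a linear combination of differences $e_r-e_{r'}$ of unit vectors, with $r,r'$ in its support.

Choose $|C|-1$ independent columns and process them one at a time. The current column is not spanned by the other chosen vectors, so one of its differences $e_r-e_{r'}$ is not spanned by them either. Replace the column by this difference, and label the pair $rr'$ with the variable of the column. At the end we have $|C|-1$ independent differences. The corresponding pairs contain no cycle, so they form a spanning tree. □

A circuit can be arbitrarily large, but it depends on few discrete choices.

**Lemma 7.** *For every $Y\subseteq R$, at most $h=k^2(2k)^{k+1}$ bounded variables occur in any $Y$-circuit.*

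*Proof.* A single constraint has fewer than $k^2$ bounded variables, since a clique on $k^2$ of them contains the bounded grid.

Let $C$ be a $Y$-circuit. Choose a maximal collection of pairs $(r,b_r)$ such that the constraints $r\in C$ are distinct, the bounded variables $b_r$ are distinct, and $b_r$ occurs in $r$. Call these constraints *marked*. By maximality, every bounded variable of $C$ occurs in a marked constraint. It suffices to show that at most $(2k)^{k+1}$ constraints are marked, and we may assume that at least two are.

Take the tree from Lemma 6, and let $T$ be its smallest subtree containing all marked nodes. All leaves of $T$ are marked. Labels of edges with a common end are adjacent in $G$. Given a node $r$ and an incident edge $e$, follow $T$ from $r$ through $e$ to some leaf $r'$. The labels on this path, together with $b_{r'}$, form a connected set in $G$, which we call an *arm* of $e$. An arm contracts to a bounded vertex adjacent to the labels of all other edges at $r$.

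Suppose a node has degree at least $2k+1$. Then the labels of $k+1$ incident edges and the arms of $k$ others are disjoint and give a chain of order $k$. So all degrees are at most $2k$.

Call a node *special* if it is marked or has degree at least three. Suppose a path $P$ of $T$ has $k$ special inner nodes. The labels along $P$ form a path of real vertices in $G$, whose edges correspond to the inner nodes of $P$. For each special inner node $r$, take $\{b_r\}$ if $r$ is marked, and otherwise an arm of an edge leaving $P$ at $r$. These sets are disjoint from each other and from the real path. Each meets $B$ and is adjacent to both ends of the edge corresponding to $r$. Contracting these sets and the remaining edges of the real path gives a chain of order $k$, a contradiction.

Suppressing the non-special nodes of $T$ thus leaves a tree of maximum degree at most $2k$ and diameter at most $k$. It has at most $(2k)^{k+1}$ nodes. □

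We now show that polynomially many assignments suffice for any small set of variables. The use of lexicographic minima is familiar from generalized linear programming (Amenta 1994).

**Lemma 8.** *Fix $d$. Given a set $X$ of at most $d$ variables, one can compute in polynomial time a set $W_X$ of assignments of $X$ with the following property. For every feasible assignment $\alpha$ there is a feasible assignment $\alpha'$ with $\alpha'|_B=\alpha|_B$ and $\alpha'|_X\in W_X$.*

*Proof.* If $X\subseteq B$, take all assignments of $X$. Otherwise let $U$ be the union of the regions meeting $X$, and put
$$X'=(X\cup Z)\cap U,\qquad Y=U\setminus X'.$$
Then $Y\subseteq R$, and $d'=|X'|\le d(p+1)$ by Lemma 5. Fix an order of $X'$.

A constraint that contains a variable of $U$ has all its variables in $U\cup B$. For an assignment $\sigma$ of a set $B'\subseteq B$, define a program $I[\sigma]$ on the variables $U$ as follows. Keep the constraints that contain a variable of $U$ and none of $B\setminus B'$, and substitute $\sigma$.

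If $I[\sigma]$ is feasible, let $\mu(\sigma)$ be the lexicographically smallest restriction to $X'$ of one of its feasible assignments. This exists because the added bounds make the feasible set compact. It can be computed by $d'$ applications of Proposition 1.

Compute $\mu(\sigma)$ for all assignments $\sigma$ of at most $2^{d'}h$ bounded variables for which $I[\sigma]$ is feasible. Let $W_X$ consist of the restrictions of these points to $X\setminus B$, each combined with every assignment of $X\cap B$.

Let $\alpha$ be feasible, let $\beta=\alpha|_B$, and let $x^*=\mu(\beta)$. Write $I[\beta]$ as $Ax+A'y\le c$, with $x$ indexed by $X'$ and $y$ by $Y$. By Farkas' lemma, a given $x$ admits a real $y$ satisfying this system if and only if
$$\lambda^{\top}Ax\le\lambda^{\top}c\tag{1}$$
for each of the finitely many extreme rays $\lambda$ of the cone $\{\lambda\ge0:\lambda^{\top}A'=0\}$. The support of an extreme ray is a $Y$-circuit. Otherwise a small multiple of a dependency with smaller support could be both added to and subtracted from $\lambda$.

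The sets defined by (1), together with the convex set $\{x:x<_{\mathrm{lex}}x^*\}$, have no common point that is integral on $X'\cap Z$. By Proposition 2, at most $2^{d'}$ of the inequalities (1) already exclude all such points below $x^*$. Let $B'$ be the set of bounded variables in the corresponding circuits, and let $\sigma=\beta|_{B'}$. By Lemma 7, $|B'|\le2^{d'}h$.

The program $I[\sigma]$ is a relaxation of $I[\beta]$, and it implies the selected inequalities. Hence $\mu(\sigma)=x^*$. To obtain $\alpha'$, replace $\alpha$ on $U$ by a feasible assignment of $I[\beta]$ that extends $x^*$. □

Lemma 8 does not say that one feasible assignment works for several sets $X$ at once. Our dynamic program therefore does not pass values from $W_X$ between bags. It uses them only to prune assignments of bounded variables, in the manner of representative sets (Bodlaender et al. 2015).

**Lemma 9.** *For every fixed $k$,* MILP-FEASIBILITY *is solvable in polynomial time on $k$-free primal graphs.*

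*Proof.* Compute $S$ by Lemma 5 and a constant-width tree decomposition of its torso. For each component $D$ of $G-S$, attach a leaf with bag $D\cup N(D)$ to a bag containing the neighborhood $N(D)$. Add a root with an empty bag, and duplicate bags of the torso so that every node has at most two children. This gives a tree decomposition $(T,\chi)$ of $G$.

For a node $t$, let $X_t$ be the intersection of its bag with that of its parent, with $X_t=\emptyset$ at the root. Let $V_t$ be the set of variables that appear only in bags of the subtree rooted at $t$, and let $B_t=B\cap V_t$. Both $X_t$ and $\chi(t)\cap B$ have constant size. A constraint containing a variable of $V_t$ has all its variables in $V_t\cup X_t$.

Say that an assignment $\beta$ of $B_t$ *fits* an assignment $w$ of $X_t$ if $\beta\cup w$ extends to $V_t\cup X_t$ so that all these constraints hold. This can be tested in polynomial time: after substitution the problem splits by regions, and Proposition 1 applies to each part.

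An assignment of $B$ is *extendable* if it extends to a feasible assignment of $I$. A set $\mathcal R$ of assignments of $B_t$ is *representative* if the following holds for every assignment $\gamma$ of $B\setminus B_t$: if $\beta\cup\gamma$ is extendable for some $\beta$, then it is extendable for some $\beta\in\mathcal R$.

We compute representative sets $\mathcal R(t)$ from the leaves upwards. Let $\mathcal R'(t)$ consist of all assignments of $B_t$ whose restriction to $B_c$ belongs to $\mathcal R(c)$ for every child $c$. The sets $B_c$ are disjoint, so making the exchange for one child after the other shows that $\mathcal R'(t)$ is representative. Then, for each $w\in W_{X_t}$, put into $\mathcal R(t)$ one member of $\mathcal R'(t)$ that fits $w$, if there is one.

To see that $\mathcal R(t)$ is representative, let $\beta\cup\gamma$ be extendable with $\beta\in\mathcal R'(t)$. By Lemma 8 it has a feasible extension $\alpha'$ with $w=\alpha'|_{X_t}\in W_{X_t}$. Then $\beta$ fits $w$, so some $\beta'\in\mathcal R(t)$ fits $w$. Replace $\alpha'$ on $V_t$ by an extension witnessing this. The constraints that meet $V_t$ hold by the choice of the extension, and the others are unaffected. Thus $\beta'\cup\gamma$ is extendable.

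We have $|\mathcal R(t)|\le|W_{X_t}|$ at every node. The variables of $B_t$ outside the sets $B_c$ lie in $\chi(t)\cap B$, so $\mathcal R'(t)$ also has polynomial size. Each $W_{X_t}$ is computed directly from $I$, so numbers do not grow along the tree. Finally, $I$ is feasible if and only if the set computed at the root is nonempty. □

### Hardness Results and Discussion

The reductions for three of the four families are standard. The one for chains is that of Jansen and Kratsch (2015), and hardness on integer stars goes back to Lagarias (1985).

We use the NP-complete problem SIMULTANEOUS INCONGRUENCES (Garey and Johnson 1979, problem AN2). Given integers $0\le a_i<m_i$ for $i=1,\dots,r$, it asks for an integer $x$ with $x\not\equiv a_i\pmod{m_i}$ for all $i$.

**Lemma 10.** *If a minor-closed class $\mathcal C$ contains all members of one of the four families, then* MILP-FEASIBILITY($\mathcal C$) *is NP-hard.*

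*Proof.* *Bounded grids.* Take an instance of PLANAR 3-SAT (Lichtenstein 1982) and write one inequality over binary variables per clause. Replacing each clause vertex by a clique on its at most three neighbors preserves planarity. So the primal graph is planar, and hence a minor of a grid.

*Chains.* Express a SUBSET SUM instance with items $s_1,\dots,s_r$ and target $s$ by $y_0=0$, $y_i=y_{i-1}+s_ib_i$ and $y_r=s$, with $b_i$ binary.

*Integer stars.* Express the $i$-th incongruence by $1\le x-a_i-m_iz_i\le m_i-1$.

*Integer paths.* On the path $x_0,z_1,x_1,\dots,z_r,x_r$, impose
$$1\le(m_i+1)x_j-a_i-m_iz_i\le m_i-1\qquad\text{for }j\in\{i-1,i\}.$$
The two middle expressions differ by a multiple of $m_i+1$, so $x_{i-1}=x_i$. As $(m_i+1)x_i\equiv x_i\pmod{m_i}$, a suitable $z_i$ exists exactly when the $i$-th incongruence holds. □

Lemmas 9 and 10 prove Theorem 4.

For an example, fix $c$ and consider the graphs in which deleting at most $c$ vertices, of any types, leaves only two kinds of components: arbitrary graphs of real vertices, and trees of real and bounded vertices. This class is minor-closed and contains no obstruction of large order, so feasibility is polynomial on it. Its torso-width and treewidth are both unbounded. Likewise, graphs of bounded treedepth without general integer vertices exclude all large obstructions.

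The *extended primal graph* (Ganian and Ordyniak 2016) also joins every two variables of the objective. Treating $\eta\le\theta$ as a constraint gives the following.

**Corollary 11.** *The classification of Theorem 4 also holds for* MILP *restricted to instances whose extended primal graph lies in a minor-closed class $\mathcal C$.*

## Optimization

We return to the ordinary primal graph, so the objective is unrestricted.

### Torso-width Is the Limit under Subdivisions

A class is *subdivision-closed* if it is closed under subdividing an edge by a new real vertex. This is what happens to the graph when the constraints on an edge are stated in terms of a real copy of one of its ends.

**Theorem 12.** *Let $\mathcal C$ be minor-closed and subdivision-closed. If $\mathcal C$ has bounded torso-width, then* MILP($\mathcal C$) *is solvable in polynomial time. Otherwise it is NP-hard.*

A *spider* is a subdivided star with bounded leaves and real subdivision vertices. By Theorem 4, feasibility is polynomial on spiders and their subgraphs. We show that an objective lets a spider simulate an integer star. The construction uses the tent map and its linear relaxation (see Yarotsky 2017; Beach, Hildebrand, and Huchette 2022).

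**Lemma 13.** MILP *is NP-hard on subgraphs of spiders with a real center, and also on subgraphs of spiders with a general integer center.*

*Proof.* Let $\tau(t)=\min(2t,2-2t)$ for $t\in[0,1]$. This map is 2-Lipschitz, and by induction $\tau^n(s)=\mathrm{dist}(2^ns,2\mathbb Z)$. Let $y$ be the center, and let $s\in[0,1]$ be an affine function of $y$. We first build a bundle of legs that computes $\tau^n(s)$.

For $j=1,\dots,n+1$, leg $j$ has real variables $t_{j,1},\dots,t_{j,j-1}\in[0,1]$. Writing $t_{j,0}$ for $s$, we impose $t_{j,l}\le\tau(t_{j,l-1})$, which is a pair of linear inequalities. For $j\le n$ the leg continues with a real variable $z_j$ and ends in a binary variable $b_j$, subject to $z_j\le t_{j,j-1}$ and $z_j\le b_j$. Define the expression
$$u_j=2t_{j,j-1}-4z_j+2b_j.$$
For a given $t_{j,j-1}$, its minimum is $2t_{j,j-1}$ if $b_j=0$ and $2-2t_{j,j-1}$ if $b_j=1$. Hence $u_j\ge\tau(t_{j,j-1})$, and equality is attainable.

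With $\varepsilon=1/(6n)$, give the bundle the objective
$$\Phi=\sum_{l=1}^n\varepsilon^l\sum_{j=l+1}^{n+1}(u_l-t_{j,l}).$$
Consider the nonnegative slacks $\rho_{l,l}=u_l-\tau(t_{l,l-1})$ and $\rho_{j,l}=\tau(t_{j,l-1})-t_{j,l}$ for $j>l$. Put $\rho_l=\sum_{j\ge l}\rho_{j,l}$. The Lipschitz bound gives $|t_{j,l}-\tau^l(s)|\le\sum_{i\le l}2^{l-i}\rho_{j,i}$. So for $j>l$,
$$u_l-t_{j,l}=\rho_{l,l}+\rho_{j,l}+\tau(t_{l,l-1})-\tau(t_{j,l-1})\ \ge\ \rho_{l,l}+\rho_{j,l}-\sum_{i<l}2^{l-i}\rho_i.$$
Summing over $j$ and $l$ yields
$$\Phi\ \ge\ \Big(1-n\sum_{a\ge1}(2\varepsilon)^a\Big)\sum_{l=1}^n\varepsilon^l\rho_l\ \ge\ \frac12\sum_{l=1}^n\varepsilon^l\rho_l.$$
Thus $\Phi\ge0$. If $\Phi=0$, all slacks vanish and the *output* $t_{n+1,n}$ equals $\tau^n(s)$. Conversely, for every $s$ all slacks can be made zero, and then $\Phi=0$.

Now take an instance of SIMULTANEOUS INCONGRUENCES. Let $M=\prod_i m_i$, impose $0\le y\le M$, and choose the least $n$ with $2^{n-1}\ge M+1$. Put $a_0=0$ and $m_0=1$. For each $i=0,\dots,r$ attach a bundle with
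$$s_i=\frac{y+m_i-a_i}{2^{n-1}m_i}\in[0,1],\qquad\text{so that}\qquad\tau^n(s_i)=\frac2{m_i}\,\mathrm{dist}(y-a_i,m_i\mathbb Z).$$
Require output $0$ in bundle $0$, and output at least $2/m_i$ in each bundle $i\ge1$. The sum of all bundle objectives can be at most zero exactly when $y$ is an integer satisfying all incongruences. The construction has polynomial size and works for either type of $y$. □

*Proof of Theorem 12.* The positive part is due to Ganian, Ordyniak, and Ramanujan (2017). One tabulates the optimum of each region for every assignment of its neighbors, using Proposition 1, and then runs dynamic programming on the torso.

Suppose $\mathcal C$ has unbounded torso-width. By Lemma 10 we may assume that all its graphs are $k$-free for some $k$. Their regions then have boundedly many general integer vertices, so $\mathrm{torso}(G,B)$ has unbounded treewidth over $G\in\mathcal C$.

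Let $G'$ arise from $G\in\mathcal C$ by contracting each region to one vertex. Every edge of $G'$ has a bounded end. If the underlying graph of $G'$ had a $k\times2k$ grid minor, merging horizontally adjacent branch sets in pairs would give a bounded grid of order $k$. By the Grid Theorem (Robertson and Seymour 1986), the graphs $G'$ therefore have bounded treewidth.

Replacing each region vertex by its neighbors turns a tree decomposition of $G'$ into one of $\mathrm{torso}(G,B)$. Hence the region vertices must have unbounded degree. So $\mathcal C$ contains arbitrarily large stars with bounded leaves whose centers are all real or all general integer. By the two closure properties, it contains all subgraphs of spiders with that type of center. Lemma 13 applies. □

In particular, consider any parameter of typed graphs that does not increase under minors or real subdivisions. If MILP is polynomial for each fixed value of it, then torso-width is bounded by a function of it, unless P = NP.

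### A Class of Intermediate Complexity

Call a graph *thin* if it has pathwidth at most five and no two adjacent real vertices. Let $\mathcal Q$ consist of the graphs without general integer vertices in which, after deleting at most one vertex $w$, every component is thin or entirely real.

This class is minor-closed. Both kinds of components are preserved under deletions and contractions. When an edge at $w$ is contracted, the new vertex takes the role of $w$.

**Theorem 14.** MILP($\mathcal Q$) *is solvable in time $|I|^{O(\log|I|)}$. Assuming ETH, it is not solvable in time $|I|^{o(\log|I|)}$, and it is not NP-hard.*

Both bounds come from *parametric networks*: layered acyclic digraphs with a source and a sink, whose arc costs are affine functions of one parameter $w$. For such a network of size $L$, one can compute in time $L^{O(\log L)}$ a list of source–sink paths that contains a cheapest path for every $w$ (Gusfield 1980). Indeed, splitting at the middle layer multiplies the number of pieces of the optimal cost function by $O(L)$ on each of $O(\log L)$ levels.

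**Lemma 15.** MILP($\mathcal Q$) *is solvable in time $|I|^{O(\log|I|)}$.*

*Proof.* Find $w$ by trying all vertices. If it is bounded, branch on its value. Adding a dummy variable if necessary, we may thus assume that $w$ is real. Let $H$ be the union of the thin components. It contains all bounded variables.

A constraint containing a real variable $y$ of $H$ otherwise involves only $w$ and at most five bounded variables. In a feasible assignment we can move each such $y$ to an end of its feasible interval without increasing the objective. Afterwards $y$ equals one of polynomially many affine functions of $w$, which we can list.

A *selection* picks a value for each bounded variable and a listed function for each real variable of $H$. It turns each constraint meeting $H$ into an inequality in $w$, and only polynomially many such inequalities can arise. Their roots divide the line into polynomially many points and open intervals, on each of which their truth values are constant.

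Fix one of these cells. The selections that satisfy all constraints meeting $H$ correspond to the source–sink paths of a parametric network of polynomial size. Its nodes are the valid selections on the bags of a path decomposition of $H$, and its arcs join consistent selections on consecutive bags. The cost of a path is the contribution of $H$ to the objective.

For each cell and each path in Gusfield's list, fix the bounded variables accordingly and solve the remaining linear program. Some optimal solution is found in this way, since its selection can be replaced by a listed one that is cheapest at the same $w$. □

For the lower bound we need a network with many optimal paths that can be decoded. The following is a variant of the constructions of Carstensen (1983) and Mulmuley and Shah (2001).

Let $k,n\ge2$, let $\Sigma=\{0,\dots,n-1\}$, and let $\zeta=\frac12(2n)^{-k}$. For $x\in\Sigma^k$ put $w_x=\sum_l x_l(2n)^{-l}\in[0,\frac12)$. Let $\omega_0(x)$ be the empty word, and let $\omega_j(x)=\omega_{j-1}(x)\,x_j\,\omega_{j-1}(x)$. The *$l$-th key* of a word is its letter at position $2^{l-1}$. Thus the keys of $\omega_j(x)$ are $x_1,\dots,x_j$.

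**Lemma 16.** *In time $(2^kn)^{O(1)}$ one can construct a parametric network whose source–sink paths spell the words of length $2^k-1$ over $\Sigma$, one path per word, such that all cost coefficients are multiples of $\zeta$ and, for every $x$, the unique cheapest path at $w=w_x$ spells $\omega_k(x)$.*

*Proof.* A node in layer $i$ records the sum of the first $i$ letters, and the last layer is merged into the sink. For a word $z$ of length $2^j-1$ and an integer $s$, let
$$K_j(s,z)=\sum_{l\le j}(2n)^{-l}\,z_{2^{l-1}}\,\big(s+z_1+\dots+z_{2^{l-1}-1}\big).$$
Put $M=2^{k+2}n/\zeta$ and $c_0=0$. Write $z=z'az''$ with middle letter $a$, and let $s'$ be $s$ plus the sum of the letters of $z'a$. Define
$$c_j(s,z)=M\big[c_{j-1}(s,z')+c_{j-1}(s',z'')\big]+K_{j-1}(s',z'')-K_{j-1}(s,z')+\tfrac12(2n)^{-j}a^2-aw.$$
Unfolding the recursion writes $c_k(0,z)$ as a sum of one term per position. Each term is affine in $w$ and depends only on the position, its letter and the sum of the preceding letters. These terms are the arc costs. Their coefficients are multiples of $\zeta$ with $O(k^2\log n)$ bits.

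Fix $w=w_x$, so that all values of $c_j$ are multiples of $\zeta$. We claim that for $0\le s\le(2^k-2^j)n$, the function $c_j(s,\cdot)$ is uniquely minimized by $\omega_j(x)$, and its minimum does not depend on $s$. This is trivial for $j=0$.

For the inductive step, both $s$ and $s'$ lie in the range allowed for $j-1$. So the bracket attains its minimum exactly when $z'=z''=\omega_{j-1}(x)$, and this minimum is independent of $s$ and $a$. In every other case the bracket is larger by at least $\zeta$. The sum of the remaining terms has absolute value at most $2^kn$. By the choice of $M$, every minimizer has $z'=z''=\omega_{j-1}(x)$.

For such words, the remaining terms sum to
$$(s'-s)v+\tfrac12(2n)^{-j}a^2-aw_x,\qquad\text{where }v=\sum_{l<j}x_l(2n)^{-l}.$$
Here $s'-s$ is $a$ plus the letter sum of $\omega_{j-1}(x)$. So the expression is independent of $s$. As a quadratic in $a$, it is minimized at $(2n)^j(w_x-v)\in[x_j,x_j+\frac12)$, and its unique integer minimizer is $x_j$. □

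*Proof of Theorem 14.* The upper bound is Lemma 15. It shows that NP-hardness would give a quasi-polynomial algorithm for 3-SAT, contrary to ETH.

Under ETH, 3-COLORING on $\nu$ vertices cannot be solved in time $2^{o(\nu)}$ (Impagliazzo, Paturi, and Zane 2001). Pad the graph so that $\nu=k^2$ with $k\ge2$, and split its vertices into $k$ groups of size $k$. Let $n=3^k$, so that a letter encodes a coloring of one group.

Take the network $D$ of Lemma 16, and add $\frac\zeta4\sum_l n^{-l}z_{2^{l-1}}\in[0,\zeta/4)$ to the cost of each word $z$. The constant term of a path's cost now determines its keys, by reduction modulo $\zeta$. Let $\Lambda\ge1$ bound the absolute slopes of all path costs, and put $\delta=\zeta/(4\Lambda)$. At $w_x$, the path $\omega_k(x)$ is cheapest by a margin exceeding $\zeta/2$. It is therefore also cheapest at $w_x\pm\delta$.

For each pair $e=\{i,j\}$ with $i<j$, let $D_e$ be a network with the same costs that spells only the words whose $i$-th and $j$-th keys properly color the union of these two groups. It is obtained by letting the nodes remember the $i$-th key. Let $g(w)$ be the cheapest cost in $D$. Over $w\in[0,1]$ and source–sink paths $P_e$ in $D_e$, consider
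$$\sum_e\big(2\,\mathrm{cost}(P_e,w)-g(w-\delta)-g(w+\delta)\big).\tag{2}$$
Each summand is nonnegative, and it vanishes exactly when the word of $P_e$ is cheapest in $D$ at both $w-\delta$ and $w+\delta$. If all summands vanish, the cost functions of the paths $P_e$ agree at two points and hence coincide. The paths then have the same keys, which form a proper coloring. Conversely, a proper coloring $x$ makes (2) vanish at $w=w_x$.

It remains to express (2) within $\mathcal Q$. For $g(w\pm\delta)$, introduce real potentials $\pi^\pm$ on the nodes of $D$, equal to zero at the source, with $\pi^\pm_v-\pi^\pm_u\le\mathrm{cost}(a,w\pm\delta)$ for each arc $a$ from $u$ to $v$. The largest possible potential of the sink is $g(w\pm\delta)$, so we may use that potential in (2). These variables form entirely real components once $w$ is deleted.

For each $D_e$, number the nodes and introduce a real variable $y_i$ per layer. For each arc $a$ from layer $i-1$ to layer $i$, introduce:

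- a binary variable $b_a$, with two-variable big-$M$ inequalities forcing $y_{i-1}$ and $y_i$ to be the ends of $a$ when $b_a=1$;
- a binary partial sum $\sigma_a=\sigma_{a^-}+b_a$, where $a^-$ is the preceding arc between these layers, and the sums start from $0$ and end at $1$;
- a real variable $u_a$ with $0\le u_a\le b_a$ and $w-1+b_a\le u_a\le w$, which forces $u_a=b_aw$.

The variables $b_a$ select a source–sink path, whose cost is linear in the $b_a$ and $u_a$. After deleting $w$, no two of these real variables are adjacent, and the bags $\{y_{i-1},y_i,\sigma_{a^-},\sigma_a,b_a,u_a\}$ form a path decomposition of width five.

So the primal graph lies in $\mathcal Q$. The instance is built in time $2^{O(k)}$, and its objective can be at most zero exactly when the graph is 3-colorable. An $|I|^{o(\log|I|)}$ algorithm would decide this in time $2^{o(\nu)}$. □

Table 1 collects the results.

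| problem | class closed under | classification |
|---|---|---|
| feasibility | minors | polynomial if a member of each of the four families is excluded, otherwise NP-hard (Thm 4) |
| optimization | minors and real subdivisions | polynomial if torso-width is bounded, otherwise NP-hard (Thm 12) |
| optimization | minors | under ETH, some class is neither polynomial nor NP-hard (Thm 14) |

Table 1: MILP with arbitrary coefficients on classes of typed primal graphs.

## Concluding Notes

Whether torso-width is the limit of tractability depends on the objective. For feasibility it is not, and on minor-closed classes the true limit is given by four obstructions. For optimization it is, provided the class is also closed under real subdivisions.

Two questions remain. The exponent in Lemma 9 grows quickly with $k$, and we have not determined its correct order. We also have not classified optimization on all minor-closed classes. In view of Theorem 14, the natural question there is whether every such class is either NP-hard or solvable in quasi-polynomial time.
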